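\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\softmax}{softmax}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }

\title{One Interpolation Suffices: A Short Proof of the Effective\\
Temperature of Guided Selection in Discrete Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A masked diffusion model can be steered by adding a reward gradient to its logits and resampling a
population of trajectories. Kim (2026) showed that this sampler, run without importance correction,
converges to a reward tilt of the pretrained model at inverse temperature $\kappa\gamma+1/\alpha$, up to an
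explicit error. That proof expands the guidance and the reward separately, and it takes particle convergence
from Feynman--Kac theory. We give a shorter proof that relies on neither the expansion nor that theory. The
error is the increment of one function on $[0,1]$, and the whole bound is its initial slope plus half its
curvature. Particle convergence is one induction over finitely many frequencies. Under the original
hypotheses, the argument halves the smoothness term of the bound and removes its cubic remainder. It also
gives almost sure convergence of the adaptive-temperature sampler, without the regularity previously assumed.
\end{abstract}

\section{Introduction}

Masked diffusion models produce a sequence by filling in hidden tokens over several
steps~\citep{sahoo,shi}. Given such a model $p_\theta$ and a reward $r$, one often wants samples from the
tilt $p_\theta e^{r/\beta}$, suitably normalized, while leaving the model's parameters alone.

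There are two places to insert the reward. \emph{Guidance} changes each transition using a reward
gradient~\citep{nisonoff,dou}. \emph{Selection} runs many trajectories and duplicates the promising ones.
Samplers that do both usually include an importance correction, which cancels the effect of guidance on the
limiting law~\citep{wu,ou}. The VGAS sampler of \citet{kim} drops the correction, so its limit has to be
identified. The main theorem of that paper, its Lemma~1 and Proposition~1 taken together, does so: with
guidance scale $\gamma$ and selection temperature $\alpha$, the limit is the tilt with
$1/\beta=\kappa\gamma+1/\alpha$, up to an explicitly bounded factor. Here $\kappa$ is the scale of the
gradient estimator.

The only proof we know is the original one. It expands the likelihood ratio in $\gamma$, expands the reward
separately at every step, and then reconciles the two expansions and their remainders. For the particles it
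invokes a general convergence theorem. We keep Kim's definitions and the idea of telescoping the reward along
a trajectory, and shorten the rest (Appendix~\ref{app:related} gives the attributions). We make three
contributions.
\begin{itemize}[leftmargin=1.4em,itemsep=1pt]
\item We derive the explicit error bound from a single first-order Taylor inequality in one variable. The
resulting bound is never larger than the original.
\item We prove almost sure particle convergence from first principles, with and without the correction in
the same induction.
\item We extend that induction to adaptive temperatures, which proves Proposition~2 of \citet{kim} with fewer
hypotheses and a stronger mode of convergence.
\end{itemize}

\section{Background}
\label{sec:background}

\head{Masked Diffusion and Guidance.}
Sequences have length $L$ over a finite vocabulary. A trajectory $z_T,\dots,z_0$ starts fully masked and ends
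at a complete sequence $z_0=x$. We regard the step index as part of the state. At step $t$, which takes $z_t$
to $z_{t-1}$, each masked position $\ell$ is independently revealed with probability $a_t$, where $a_1=1$.
It then receives a permanent token drawn from $p^\ell=\softmax(\eta^\ell)$, for real logits
$\eta^\ell=\eta^\ell(z_t)$. This defines the kernel $p_\theta(z'\mid z)$.

The guided step~\citep{dou} first draws a gradient estimate $\tilde g=(\tilde g^\ell)_\ell$, using fresh
randomness, from a law determined by the current state. Its rows may be dependent. The step then proceeds as
above with logits $\eta^\ell+\gamma\tilde g^\ell$, where $\gamma\ge0$. We write $q_\gamma(z'\mid z,\tilde g)$
for this kernel and $q_\gamma(z'\mid z)$ for its average over $\tilde g$. All three kernels have the same
support. The symbols $p_\theta$ and $q_\gamma$ also denote the induced laws of trajectories and of their
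endpoints.

\head{Selection.}
Let $V$ be any real function on states with $V(z_0)=r(z_0)$, and fix $\alpha>0$. The sampler starts $N$
particles at $z_T$. At each step, every particle independently makes a guided move $z\to z'$ and gets the weight
\[
w=e^{\Delta/\alpha},\qquad \Delta=V(z')-V(z).
\]
The next population consists of $N$ independent draws from the moved particles, with probabilities
proportional to the weights. The \emph{corrected} sampler multiplies $w$ by
$p_\theta(z'\mid z)/q_\gamma(z'\mid z,\tilde g)$. Our proof is the same if the averaged kernel is used in this
denominator.

\head{Revisiting the Hypotheses of VGAS.}
Norms are Euclidean unless marked, $e_k$ is the one-hot vector of token $k$, and $\Pi$ is the orthogonal
projection onto vectors with coordinate sum zero. The \emph{soft state} $S(z)$ is the point of the product of
$L$ probability simplices whose row $\ell$ is $p^\ell$ if $\ell$ is masked and $e_{z^\ell}$ otherwise. Let
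$\tilde r$ be a differentiable extension of $r$ to this product, and let $h=\nabla\tilde r(S(z))$ have rows
$h^\ell$. Fix any $\kappa>0$; \citet{kim} uses the value minimizing $\delta_P$ below. The hypotheses, uniform
over states, masked positions and draws, are those of \citet[App.~A]{kim}.
\begin{itemize}[leftmargin=3em,itemsep=1pt]
\item[(A1)] The mean $g^\ell=\E\tilde g^\ell$ equals $P^\ell h^\ell$ for a matrix $P^\ell$ with
$\|P^\ell-\kappa\Pi\|_{\mathrm{op}}\le\delta_P$.
\item[(A2)] The gradient of $\tilde r$ has Lipschitz constant $L_2$.
\item[(A3)] $\|\tilde g^\ell\|_\infty\le G$ and $\|\tilde g^\ell-g^\ell\|_\infty\le\Delta_g$.
\end{itemize}
Along a trajectory, put $S_t=S(z_t)$, $h_t=\nabla\tilde r(S_t)$ and $D_t=S_{t-1}-S_t$. A quantity indexed by
$\ell$ alone is evaluated at the step that reveals $\ell$. At that step, row $\ell$ of $D_t$ is
$d^\ell=e_{x^\ell}-p^\ell$. Let $B_t$ be $D_t$ with the newly revealed rows set to zero, so that $B_t$ is the
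drift of the remaining predictions. The last three constants of the bound are maxima over possible
trajectories:
\[
\delta_S=\max\sum_{t=1}^T\|B_t\|,\qquad
H=\max\max_{1\le t\le T}\|h_t\|,\qquad
H_1=\max\sum_{\ell=1}^L\|h^\ell\|.
\]
In \citet{kim}, $H$ and $H_1$ are written $\|h\|$ and $\sum_\ell\|h^\ell\|$.

\section{Main Contribution: One Induction and One Interpolation}

We state the results with the numbers they have in \citet{kim}. The main theorem is in \S\ref{sec:fixed}, and
\S\ref{sec:adaptive} is a by-product. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Selection at a Fixed Temperature}
\label{sec:fixed}

Define the probability distribution $\pi_\gamma(x)\propto q_\gamma(x)e^{r(x)/\alpha}$.

\begin{lemma}[Particle limits]
\label{lem:target}
Suppose $\tilde g$ is bounded, and let $x_1,\dots,x_N$ be the final particles. Almost surely,
$\frac1N\sum_k\varphi(x_k)\to\E_{\pi_\gamma}\varphi$ as $N\to\infty$ for every real function $\varphi$. For the
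corrected sampler the same holds, at every $\gamma$, with limit law proportional to $p_\theta e^{r/\alpha}$.
\end{lemma}

\begin{proposition}[Effective temperature]
\label{prop:temp}
Assume \textup{(A1)--(A3)} and put $c=-\kappa\gamma\,\tilde r(S_T)$, which does not depend on the trajectory.
For every $\gamma\ge0$ and every sequence $x$,
\[
\log\frac{q_\gamma(x)}{p_\theta(x)}=\kappa\gamma\,r(x)+c+\varepsilon(x),
\qquad |\varepsilon(x)|\le E_*(\gamma):=A+\tfrac12\Lambda,
\]
where
\begin{equation}
\label{eq:constants}
A=\gamma\big(2L\Delta_g+\sqrt2\,\delta_PH_1+\kappa H\delta_S\big),
\qquad
\Lambda=\gamma^2LG^2+\kappa\gamma L_2\big(2L+\delta_S^2\big).
\end{equation}
Hence $\pi_\gamma(x)\propto p_\theta(x)\,e^{(\kappa\gamma+1/\alpha)r(x)+\varepsilon(x)}$, with
$E_*(\gamma)=O(\gamma)$ as $\gamma\to0$ and $E_*(0)=0$.
\end{proposition}

\noindent The idea is to switch on the guidance and move the soft states with the same parameter $s\in[0,1]$.
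At $s=0$ the log-likelihood changes at rate $\gamma\ip{\tilde g^\ell}{d^\ell}$ for each revealed token, and
that token changes $\kappa\gamma\tilde r$ at rate $\gamma\ip{\kappa h^\ell}{d^\ell}$. The hypotheses control the
difference of these rates. So we subtract the two functions first and estimate only their difference, whose
initial slope is at most $A$ and whose curvature is at most $\Lambda$ in absolute value.

\subsection{Selection at an Adaptive Temperature}
\label{sec:adaptive}

The adaptive selector of \citet{kim} uses the weight $\exp((\Delta-\mu_t)/(\alpha\sigma_t))$ at step $t$. Here
$\mu_t$ is the mean of the $N$ increments, and $\sigma_t$ is the larger of their standard deviation and a fixed
positive floor.

\begin{proposition}[Adaptive limit]
\label{prop:adaptive}
Almost surely, each $\sigma_t$ converges to a deterministic $\sigma_t^\star>0$, and the empirical law of the
final particles' ancestral trajectories converges to the law proportional to
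\[
q_\gamma(z_T,\dots,z_0)\,\exp\sum_{t=1}^T\frac{V(z_{t-1})-V(z_t)}{\alpha\sigma_t^\star}.
\]
If all $\sigma_t^\star$ equal $\sigma$, the endpoint of this law is distributed as $\pi_\gamma$ with
$\alpha\sigma$ in place of $\alpha$.
\end{proposition}

\section{Analysis}

\head{Strength of the statement.}
In our notation, the bound of \citet[App.~A]{kim} is
\[
E(\gamma)=E_*(\gamma)+\tfrac12\kappa\gamma L_2\big(2L+\delta_S^2\big)+O(\gamma^3LG^3),
\]
where the last term is a nonnegative allowance for a Taylor remainder. Proposition~\ref{prop:temp} therefore
implies the original, term by term. The explicit form is the substance of the result: a bare $O(\gamma)$
estimate holds for every $\kappa$, simply because $|\log(q_\gamma/p_\theta)|\le2\gamma LG$.
Lemma~\ref{lem:target} has the same conclusion as the original. The original form of
Proposition~\ref{prop:adaptive} gives convergence in probability, and it assumes both the existence of the
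limits $\sigma_t^\star$ and the regularity conditions of \citet{beskos}.

\head{What the proof no longer needs.}
One Taylor inequality replaces the closed form of the log-ratio with its gauge argument, the cumulant expansion
with its cubic remainder, and the separate stepwise approximation of the reward. Passing to endpoints is a sum
of inequalities, with no conditional law of trajectories. Lemma~\ref{lem:target} uses no path measure, no
change of measure for the corrected case, and no Feynman--Kac convergence theorem~\citep{delmoral}.

\head{Limitations.}
Like the original, the bound grows with $L$ and is in general of the same order in $\gamma$ as the term
$\kappa\gamma r$. It does not show that the error is small at the guidance scales used in practice. We assume
(A1)--(A3) and do not verify them for particular estimators. The particle arguments use the finiteness of the
state space and are asymptotic in $N$.

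\section{Conclusion}

The effective temperature of guided selection follows from the slope and curvature of one function of one
variable. The convergence of the sampler follows from a fourth-moment bound applied twice per step. Together
these give an elementary and complete proof of Kim's theorem, with a smaller error bound.

\appendix

\section{Deferred Proofs}
\label{app:proofs}

\noindent\textbf{Lemma~\ref{lem:target}} (restated).
\emph{If $\tilde g$ is bounded, the empirical law of the final particles converges almost surely to the law
proportional to $K(x)e^{r(x)/\alpha}$, where $K=q_\gamma$ without the correction and $K=p_\theta$ with it.}

\begin{proof}
\textbf{Step 1 (averages).}
For each $N$, let $Y_1,\dots,Y_N\in[0,b]$ be independent given a $\sigma$-field $\mathcal F_N$, with $b$ fixed.
Then
\begin{equation}
\label{eq:lln}
M_N:=\frac1N\sum_{k}\big(Y_k-\E[Y_k\mid\mathcal F_N]\big)\longrightarrow0\quad\text{almost surely.}
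\end{equation}
Indeed, when $\E M_N^4$ is expanded, every term in which some index occurs just once vanishes. At most $3N^2$
terms remain, so $\E M_N^4\le3b^4/N^2$. Thus $\sum_NM_N^4$ has finite mean and is almost surely finite.

\textbf{Step 2 (induction).}
The weights are bounded, since there are finitely many states and the correction is at most $e^{2\gamma LG}$.
For either sampler, a particle at $z$ satisfies
\[
\E\big[w\,\mathbf 1\{\text{it moves to }z'\}\big]=K(z'\mid z)\,e^{(V(z')-V(z))/\alpha},
\]
because the denominator of the correction, when present, cancels the probability of the move. Let $K_t$ be the
law of $z_t$ under $K$. We claim that the fraction of particles at each time-$t$ state $z$ tends almost surely
to $K_t(z)e^{V(z)/\alpha}/Z_t$, where $Z_t$ normalizes. This is trivial for $t=T$. Suppose it holds at $t$.
By~\eqref{eq:lln}, conditionally on the current population, the total weight arriving at $z'$, divided by $N$,
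tends almost surely to
\[
\sum_z\frac{K_t(z)e^{V(z)/\alpha}}{Z_t}\,K(z'\mid z)\,e^{(V(z')-V(z))/\alpha}
=\frac{K_{t-1}(z')e^{V(z')/\alpha}}{Z_t}.
\]
Normalizing over the finitely many $z'$, the probability that a resampling draw lands at $z'$ tends to
$K_{t-1}(z')e^{V(z')/\alpha}/Z_{t-1}$. By~\eqref{eq:lln}, now conditionally on the weighted population, so does
the fraction of draws that land there. This proves the claim, and $t=0$ is the lemma.
\end{proof}

\medskip
\noindent\textbf{Proposition~\ref{prop:temp}} (restated).
\emph{Under \textup{(A1)--(A3)}, every $x$ satisfies
$\big|\log\frac{q_\gamma(x)}{p_\theta(x)}-\kappa\gamma r(x)-c\big|\le E_*=A+\Lambda/2$, with $A$ and $\Lambda$
as in~\eqref{eq:constants}.}

\begin{proof}
\textbf{Step 1 (interpolation).}
Fix a possible trajectory ending at $x$, and a value $\tilde g_t$ of the estimate at each step. For
$s\in[0,1]$ define
\[
F(s)=\sum_{\ell=1}^L\log\softmax\big(\eta^\ell+s\gamma\tilde g^\ell\big)_{x^\ell}
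-\kappa\gamma\sum_{t=1}^T\tilde r(S_t+sD_t).
\]
The two kernels have the same factors $a_t$ and $1-a_t$, and the increments of $\tilde r$ telescope. Hence
\begin{equation}
\label{eq:increment}
F(1)-F(0)=\log\prod_t\frac{q_\gamma(z_{t-1}\mid z_t,\tilde g_t)}{p_\theta(z_{t-1}\mid z_t)}
-\kappa\gamma r(x)-c.
\end{equation}

\textbf{Step 2 (slope and curvature).}
Each $d^\ell=e_{x^\ell}-p^\ell$ has coordinate sum zero, $\|d^\ell\|_1\le2$ and $\|d^\ell\|^2\le2$. In
particular $\ip{h^\ell}{d^\ell}=\ip{\Pi h^\ell}{d^\ell}$, so
\[
F'(0)=\gamma\sum_\ell\ip{\tilde g^\ell-\kappa\Pi h^\ell}{d^\ell}-\kappa\gamma\sum_t\ip{h_t}{B_t}.
\]
Since $\tilde g^\ell-\kappa\Pi h^\ell=(\tilde g^\ell-g^\ell)+(P^\ell-\kappa\Pi)h^\ell$, the first sum is at most
$2L\Delta_g+\sqrt2\,\delta_PH_1$ in absolute value. The second is at most $H\delta_S$. Thus $|F'(0)|\le A$.

The second derivative of the $\ell$th log-softmax term is $-\gamma^2$ times the variance of the entries of
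$\tilde g^\ell$ under that softmax, so it lies in $[-\gamma^2G^2,0]$. By (A2), the derivative of
$s\mapsto\tilde r(S_t+sD_t)$ is $L_2\|D_t\|^2$-Lipschitz, and summing by rows gives
\[
\sum_t\|D_t\|^2=\sum_\ell\|d^\ell\|^2+\sum_t\|B_t\|^2\le2L+\delta_S^2.
\]
Thus $F'$ is $\Lambda$-Lipschitz, and $|F(1)-F(0)|\le\int_0^1(A+\Lambda s)\,ds=E_*$.

\textbf{Step 3 (summation).}
By~\eqref{eq:increment}, the product $\prod_tq_\gamma(z_{t-1}\mid z_t,\tilde g_t)$ lies between the two numbers
\[
p_\theta(z_T,\dots,z_0)\,e^{\kappa\gamma r(x)+c\pm E_*}.
\]
With the trajectory still fixed, integrate each $\tilde g_t$ independently against the estimator's law at
$z_t$. The product becomes $q_\gamma(z_T,\dots,z_0)$. Summing over trajectories ending at $x$ places
$q_\gamma(x)$ between $p_\theta(x)\,e^{\kappa\gamma r(x)+c\pm E_*}$, as required.
\end{proof}

\noindent This completes the proof of the main theorem. The remaining two items are by-products.

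\begin{remark}[Estimator noise is of second order]
\label{rem:noise}
\normalfont
The term $b=2\gamma L\Delta_g$ of $E_*$ can be replaced by $\log\cosh b\le\min(b,b^2/2)$. To see this, put
$Y=\gamma\sum_\ell\ip{\tilde g^\ell-g^\ell}{d^\ell}$. Step~2 shows that $|Y|\le b$ and
$|F(1)-F(0)-Y|\le E_*-b$. In the integration of Step~3 the $d^\ell$ are fixed, so $\E Y=0$. Convexity of the
exponential then gives $1\le\E e^Y\le\cosh b$, and the summation proceeds as before.
\end{remark}

\medskip
\noindent\textbf{Proposition~\ref{prop:adaptive}} (restated, at every time).
\emph{There are deterministic $\sigma_u^\star>0$ such that, almost surely, $\sigma_u\to\sigma_u^\star$ and the
fraction of time-$t$ particles with ancestry $\omega=(z_T,\dots,z_t)$ tends to}
\[
\nu_t(\omega)\propto q_\gamma(\omega)\exp\sum_{u>t}\frac{V(z_{u-1})-V(z_u)}{\alpha\sigma_u^\star}.
\]
\emph{If $\sigma_u^\star\equiv\sigma$, the endpoint law of $\nu_0$ is proportional to
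$q_\gamma(x)e^{r(x)/(\alpha\sigma)}$.}

\begin{proof}
There are finitely many ancestries, and the case $t=T$ is trivial. Assume the claim at $t$.
By~\eqref{eq:lln}, the frequency of $(\omega,z')$ after the guided move tends almost surely to
$\nu_t(\omega)q_\gamma(z'\mid z_t)$. The standard deviation of the increments is a continuous function of these
frequencies, up to a factor tending to $1$ if the divisor $N-1$ is used. So $\sigma_t$ has a deterministic
limit $\sigma_t^\star$, which the floor makes positive. The shift $\mu_t$ cancels when the weights are
normalized. The resampling probabilities therefore converge to the law proportional to
\[
\nu_t(\omega)\,q_\gamma(z'\mid z_t)\,e^{(V(z')-V(z_t))/(\alpha\sigma_t^\star)},
\]
which is $\nu_{t-1}$. By~\eqref{eq:lln} the resampled frequencies have the same limit. Finally, if
$\sigma_u^\star\equiv\sigma$, the exponent in $\nu_0$ telescopes to $(r(x)-V(z_T))/(\alpha\sigma)$.
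\end{proof}

\section{Related Work and Positioning}
\label{app:related}

\paragraph{The original proof.}
The closest work is \citet{kim}, to whom the three results in their original form and their hypotheses are
due. From that proof we retain the soft state, the telescoping of $V$ and of $\tilde r$, and the estimates for
noise, anisotropy and drift that make up $A$. What we add is the single function $F$, which absorbs the other
approximations, together with the sharper bounds and the elementary treatment of the adaptive selector.

\paragraph{Gradient guidance.}
Guidance in the logits is the method of \citet{dou}, and first-order approximations of a discrete reward also
underlie \citet{nisonoff} and \citet{ou}. Earlier, \citet[Thm.~1]{grathwohl} used a Lipschitz gradient to compare
a gradient-based discrete proposal with its exact counterpart, in the setting of Metropolis--Hastings. The
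Taylor inequality we apply to $F$ is the usual one of smooth optimization~\citep{nesterov}. The curvature bound
for a log-normalizer and the convexity estimate in Remark~\ref{rem:noise} are familiar from proofs of the lemma
of \citet{hoeffding}.

\paragraph{Particle convergence.}
Induction over time with fourth moments is the classical route to almost sure convergence of particle
filters~\citep{crisan,delmoral}, and we claim no novelty for it. Our proof of Lemma~\ref{lem:target} is its
finite-state form. \citet{rohrbach} treat random weights and \citet{beskos} treat adaptive potentials, both
well beyond finite state spaces. For discrete diffusion, \citet{ren} give a finite-$N$ error bound for a fixed
Feynman--Kac recursion, which excludes feedback from the particle population. None of these theorems is used
in Appendix~\ref{app:proofs}.

\end{document}
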